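# On the Limits of Matrix Lifting for Quadratic Matrix Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the vector-lifting semidefinite relaxation of a quadratic program in an $n\times r$ matrix $X$ can be replaced, with no loss in the bound, by a relaxation whose blocks have order $O(n+r)$. This is known to be possible when all quadratic terms have the form $\operatorname{trace}X^TQX$ or $\operatorname{trace}XPX^T$. We prove that a single fixed quadratic assignment term $\operatorname{trace}AXBX^T$ makes it impossible. For every pair of symmetric matrices $A,B$ in which no eigenvalue has multiplicity more than half the order, blocks of order $\Omega(nr)$ are necessary. The relaxation may depend arbitrarily on $A$ and $B$ and may have any finite number of blocks. It is required to reach the vector-lifting bound exactly, for all values of the remaining data. For $n=r$, the conclusion persists when the only constraint is orthogonality and only the linear term varies. In contrast, if the added term is a generic quadratic form, then finitely many blocks of order $O(n+r)$ suffice, although we give no bound on their number.

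*Key words:* semidefinite programming relaxations; quadratic matrix programming; quadratic assignment; matrix lifting; semidefinite extension degree

*MSC2020 subject classification:* Primary: 90C22, 90C20; secondary: 90C26, 52A20

## 1. Introduction

We determine how large the semidefinite blocks of a relaxation must be if it is to keep the strength of *vector lifting* for a quadratic program with a matrix variable. Our main concern is the objective function of the quadratic assignment problem (QAP).

For a variable $X\in\mathbb R^{n\times r}$, vector lifting gives a semidefinite program (SDP) with one block of order $nr+1$. *Matrix lifting* works with products such as $XX^T$ and $X^TX$, and its blocks have order $O(n+r)$. Beck [4] showed, under a constraint qualification, that the two bounds agree when all quadratic terms have the form $\operatorname{trace}X^TQX$. Ding, Ge, and Wolkowicz [8] extended this to programs that also contain terms $\operatorname{trace}XPX^T$. Reductions of the same kind have recently been obtained in low-rank optimization (Cory-Wright and Pauphilet [6]).

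The paper [8] closes by asking for matrix-lifting representations of general quadratic programs, and it singles out the QAP objective $\operatorname{trace}AXBX^T$. Small relaxations of the QAP do exist (Ding and Wolkowicz [9], Mittelmann and Peng [15]). Their constraints are built from the data matrices, so an impossibility theorem has to allow a different relaxation for each pair $A,B$.

We prove such a theorem. Let $a$ and $b$ be the least ranks of $A-\lambda I$ and $B-\lambda I$, respectively, over $\lambda\in\mathbb R$. Our results concern exact comparison of bounds.

* If the fixed term $\operatorname{trace}AXBX^T$ is added to the model of [8], then every relaxation that is as strong as vector lifting on all instances has a block of order $\Omega(ab)$. If $a\ge n/2$ or $b\ge r/2$, the optimal block order is $\Theta(n+r+ab)$ (Theorem 3.1).
* If $n=r$, the only constraint is orthogonality, and only the linear term varies, then a block of order $\Omega(\min\{a,b\}^2)$ is still needed (Theorem 3.2).
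* If $m$ generic quadratic forms are added instead, then vector lifting has an exact reformulation with finitely many blocks of order $O(n+r+\sqrt m)$ (Theorem 2.1).

Thus, as measured by block order, a typical QAP objective is much harder than a typical unstructured one.

Lower bounds on block order that hold for any number of blocks originate with Fawzi [11], and were developed by Averkov [3] and Saunderson [16]. In particular, the semidefinite cone of order $k$ needs a block of order $k$ [3]. Our sets have dimension $O((n+r)^2)$, so exhibiting a semidefinite cone as a section or projection can give no more than $O(n+r)$. Instead, we obtain Averkov's obstruction as a limit, by approximating the multiplication of polynomials with $\Omega(nr)$ coefficients by the product $XX^T$. This step is in the spirit of Strassen's degeneration of matrix multiplication to quadratically many scalar products [18]. The difficulty is to enforce the required structure on $X$ with only one QAP term. For this we use an elimination argument modeled on perturbation gadgets (Kempe et al. [14]).

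The closest precedent that we know for Theorem 2.1 is Scheiderer's theorem that smooth hyperbolicity cones need only blocks of order two [17].

### 1.1. Preliminaries

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$. We write $C\cdot X=\operatorname{trace}C^TX$, $\|X\|^2=X\cdot X$, and $x=\operatorname{vec}(X)$, and we identify quadratic forms with symmetric matrices. A *Kronecker sum* is a form

$$
\ell_{Q,P}(X):=\operatorname{trace}X^TQX+\operatorname{trace}XPX^T=x^T(I_r\otimes Q+P\otimes I_n)x,\qquad Q\in\mathcal S^n,\ P\in\mathcal S^r.
$$

Fix $\mathbf W=(W_1,\dots,W_m)\in(\mathcal S^{nr})^m$. We denote by $\mathrm{QMP}(\mathbf W)$ the class of *quadratic matrix programs* whose objective and constraint functions have the form

$$
\ell_{Q,P}(X)+\sum_{i=1}^m s_i\,x^TW_ix+2C\cdot X+\beta. \tag{1}
$$

The data $Q,P,s,C,\beta$ are arbitrary and may differ from one function to the next. The case $m=0$ is the class $\mathrm{QMP}_2$ of [8].

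Each function (1) is an affine function of

$$
\omega(X):=\big(X,\ XX^T,\ X^TX,\ (x^TW_ix)_{i}\big).
$$

Partition $Y\in\mathcal S^{nr}$ into blocks $Y^{jl}$ of order $n$. Its *partial traces* are $Y_1=\sum_jY^{jj}$ and $Y_2=(\operatorname{trace}Y^{jl})_{j,l}$. The *vector-lifting semidefinite relaxation* (VSDR) replaces $\omega(X)$ by a point of

$$
\mathcal V(\mathbf W):=\left\{\big(X,Y_1,Y_2,(W_i\cdot Y)_i\big):\ Z=\begin{bmatrix}1&x^T\\x&Y\end{bmatrix}\succeq0\right\}. \tag{2}
$$

For $k\ge1$, a *$(k,M)$-lift* of a set $\mathcal R$ is a representation

$$
\mathcal R=\{\pi(w):\ \Phi_l(w)\succeq0,\ l=1,\dots,M\}.
$$

Here $w$ ranges over a finite-dimensional affine space, $\pi$ and the $\Phi_l$ are affine maps, and each block $\Phi_l(w)$ is a symmetric matrix of order at most $k$. Let $\kappa(\mathbf W)$ be the least $k$ such that $\mathcal V(\mathbf W)$ has a $(k,M)$-lift for some $M$. This is the *semidefinite extension degree* [3] of $\mathcal V(\mathbf W)$.

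We call $\mathcal R$ a *full-strength relaxation* if it contains every $\omega(X)$, and every affine function that is nonnegative on $\mathcal V(\mathbf W)$ is nonnegative on $\mathcal R$. The second condition holds whenever the bound from $\mathcal R$ is at least the VSDR bound on all instances of $\mathrm{QMP}(\mathbf W)$.

We repeatedly use *Finsler's lemma*: if the form $p$ is positive semidefinite and $q$ is positive definite on $\ker p$, then $q+\Lambda p$ is positive definite for all large $\Lambda$.

### 1.2. Outline

In §2 we construct lifts with small blocks for generic terms (Theorem 2.1). Section 3 treats the QAP term and contains the main result (Theorem 3.1), which is proved in §3.1.1. Orthogonality constraints are treated in §3.2. Section 4 lists the limitations of the results and some open questions.

## 2. Quadratic matrix programming with generic terms

We first show that the absence of structure is no obstacle to small blocks.

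### 2.1. Sums of small blocks

A *family of order $k$* is a finite nonempty set $\mathcal G$ of rational matrices with at most $k$ rows each, all acting on the same space. Let $\Sigma(\mathcal G)$ be the cone of forms

$$
\sum_{\Gamma\in\mathcal G}(\Gamma u)^TM_\Gamma(\Gamma u),\qquad M_\Gamma\succeq0.
$$

For example, if $\mathcal G_0$ consists of the maps that extract one column or one row of $X$, then $\ell_{Q,P}\in\Sigma(\mathcal G_0)$ whenever $Q,P\succeq0$.

**Lemma 2.1.**

(i) *Every positive definite form has a neighborhood contained in $\Sigma(\mathcal G)$ for some family $\mathcal G$ of order one.*

(ii) *Let $H(u,y)$ be positive semidefinite, and suppose that $H(u,0)\in\Sigma(\mathcal G)$. Then $H\in\Sigma(\mathcal G^+)$, where $\mathcal G^+$ consists of the maps $(u,y)\mapsto(\Gamma u,y)$, $\Gamma\in\mathcal G$.*

*Proof.* (i) The form is interior to a simplex whose vertices are rational positive definite forms. By Gaussian elimination, each vertex is a positive combination of squares of rational linear forms.

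(ii) Completing the square gives $H(u,y)=H(u+Gy,0)+y^TSy$ for some $G$ and some $S\succeq0$. Each $\Gamma(u+Gy)$ is a linear function of $(\Gamma u,y)$. □

### 2.2. An equivalent relaxation with small blocks

For subspaces $E\subseteq\mathbb R^n$ and $F\subseteq\mathbb R^r$, let $\mathcal X(E,F)$ be the space of matrices with columns in $E$ and rows in $F$. Let $c(\mathbf W)$ be the largest dimension of the kernel of a restricted form

$$
\Big(\ell_{Q,P}+\sum_i s_iW_i\Big)\Big|_{\mathcal X(E,F)}, \tag{3}
$$

over all $E,F,Q,P$ and all $s\ne0$.

**Theorem 2.1.** *Let $m\ge1$. For every $\mathbf W$,*

$$
\kappa(\mathbf W)\le\max\{n,r\}+c(\mathbf W)+1.
$$

*For all $\mathbf W$ outside a proper algebraic subset of $(\mathcal S^{nr})^m$, we have $c(\mathbf W)\le n+r+\sqrt{2m}$.*

*Proof.* Put $c=c(\mathbf W)$ and $k=\max\{n,r\}+c$. We first claim that a single cone $\Sigma(\mathcal G)$, with $\mathcal G$ of order $k$, contains every positive semidefinite form $\ell_{Q,P}+\sum_is_iW_i$.

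Suppose not. Enumerate the rational matrices with $nr$ columns and at most $k$ rows as $\Gamma_1,\Gamma_2,\dots$. Choose positive semidefinite forms

$$
H_\nu=\ell_{Q_\nu,P_\nu}+\sum_is_{\nu i}W_i\ \notin\ \Sigma(\{\Gamma_1,\dots,\Gamma_\nu\}).
$$

We obtain a contradiction by finding a subsequence inside a single $\Sigma(\mathcal G)$ of order $k$.

Since $\ell_{Q-\lambda I,P+\lambda I}=\ell_{Q,P}$, we may assume that $Q_\nu$ and $P_\nu$ have the same least eigenvalue. If $s_\nu=0$, then both are positive semidefinite, as in [8, Lemma 3.2], and $H_\nu\in\Sigma(\mathcal G_0)$. Hence $s_\nu\neq0$ for large $\nu$, and we scale so that $\|s_\nu\|=1$. The eigenvalues of $Q_\nu$ and $P_\nu$ are then bounded below. Pass to a subsequence along which $s_\nu\to s$, orthonormal eigenbases of $Q_\nu$ and $P_\nu$ converge, and each eigenvalue either converges or tends to $+\infty$.

Split the spectral decompositions as $Q_\nu=Q'_\nu+Q''_\nu$ and $P_\nu=P'_\nu+P''_\nu$, where the second summands collect the divergent eigenvalues. Let $\Pi_\nu$ and $\Xi_\nu$ be the orthogonal projections onto the spans of the eigenvectors for these divergent eigenvalues. Then $Q'_\nu,P'_\nu,\Pi_\nu,\Xi_\nu$ have limits $Q',P',\Pi,\Xi$. Set

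$$
E=\ker\Pi,\qquad F=\ker\Xi,\qquad H'=\ell_{Q',P'}+\sum_is_iW_i.
$$

For $X\in\mathcal X(E,F)$ we have

$$
H'(X)=\lim_\nu H_\nu\big((I-\Pi_\nu)X(I-\Xi_\nu)\big)\ge0.
$$

The kernel of $H'$ on $\mathcal X(E,F)$ has dimension at most $c$. We can therefore choose at most $c$ entries of $X$ such that the subspace $\mathcal U$ on which they vanish meets this kernel only in $0$. Since $\ker\ell_{\Pi,\Xi}=\mathcal X(E,F)$, Finsler's lemma gives a $\Lambda$ for which $H'+\Lambda\ell_{\Pi,\Xi}$ is positive definite on $\mathcal U$. Now write

$$
H_\nu=\Big[\ell_{Q'_\nu+\Lambda\Pi_\nu,\;P'_\nu+\Lambda\Xi_\nu}+\sum_is_{\nu i}W_i\Big]+\ell_{Q''_\nu-\Lambda\Pi_\nu,\;P''_\nu-\Lambda\Xi_\nu}.
$$

On $\mathcal U$, the bracket converges to a positive definite form, so Lemma 2.1(i) applies to it. The last term lies in $\Sigma(\mathcal G_0)$ for large $\nu$. Thus one family of order $\max\{n,r\}$ represents $H_\nu|_{\mathcal U}$ for all large $\nu$. By Lemma 2.1(ii), one family of order $k$ represents all these $H_\nu$. This proves the claim.

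Next let $\mathcal L\subseteq\mathcal S^{nr+1}$ be the space of homogenizations of the functions (1). By the claim and Lemma 2.1(ii), there is a family $\mathcal G$ of order $k+1$ with $\mathcal L\cap\mathcal S_+^{nr+1}\subseteq\Sigma(\mathcal G)$. Define

$$
\mathcal Z:=\{Z\in\mathcal S^{nr+1}:\ \Gamma Z\Gamma^T\succeq0\text{ for all }\Gamma\in\mathcal G\}\supseteq\mathcal S_+^{nr+1}.
$$

The orthogonal projection of $\mathcal S^{nr+1}_+$ onto $\mathcal L$ is closed, because $I\in\mathcal L$. Its dual cone in $\mathcal L$ is $\mathcal L\cap\mathcal S_+^{nr+1}$, and every $Z\in\mathcal Z$ has nonnegative inner product with this dual cone. Hence $\mathcal Z$ and $\mathcal S_+^{nr+1}$ have the same projection. The corner entry of $Z$ and the coordinates in (2) depend only on this projection. So we may replace $Z\succeq0$ by $Z\in\mathcal Z$ in (2), which gives $\kappa(\mathbf W)\le k+1$.

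The last assertion is a dimension count of the kind used by Alizadeh et al. [1]. Fix $e=\dim E$ and $f=\dim F$, and normalize $\|s\|=1$. The form (3) depends on $Q$ only through its compression to $E$. The subspace $E$ and this compression have

$$
e(n-e)+e(e+1)/2\le n(n+1)/2
$$

parameters, and the same count applies to $F$ and $P$. With these parameters and $s$ fixed, (3) is a surjective affine function of $\mathbf W$ with values in $\mathcal S^{ef}$. The matrices with kernel dimension at least $c$ have codimension $c(c+1)/2$ there. Thus, outside a semialgebraic set of positive codimension,

$$
c(c+1)\le n(n+1)+r(r+1)+2m\le(n+r)^2+2m.\qquad\square
$$

## 3. Quadratic matrix programming with a QAP term

We now turn to our main topic. Fix $A\in\mathcal S^n$ and $B\in\mathcal S^r$, and take $m=1$ and $W_1=B\otimes A$, so that $x^TW_1x=\operatorname{trace}AXBX^T$. We write $\mathcal V(A,B)$ and $\kappa(A,B)$, and we denote the last coordinate in (2) by $t$. Recall that

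$$
a=\min_\lambda\operatorname{rank}(A-\lambda I_n),\qquad b=\min_\lambda\operatorname{rank}(B-\lambda I_r).
$$

### 3.1. The block order needed to match vector lifting

We begin with an explicit lift, which is small when $a$ is small.

**Proposition 3.1.** *The set $\mathcal V(A,B)$ has a lift with $r$ blocks of order $1+ar+n-a$ and $n-a$ blocks of order $1+ar+r$.*

*Proof.* Replacing $A$ by $A-\lambda I$ changes $t$ by $-\lambda B\cdot Y_2$. After such a shift and an orthogonal change of basis, we may assume that $A$ is supported on its first $a$ rows and columns. Let $X'$ consist of the last $n-a$ rows of $X$. Reorder the matrix in (2) as

$$
Z=\begin{bmatrix}Z_0&F\\F^T&Y'\end{bmatrix},
$$

where $Y'$ is indexed by the entries of $X'$ and $Z_0$ has order $1+ar$. The point in (2) is a linear function of $Z_0$, $F$, and the two partial traces of $Y'$.

Let $F^{(j)}$ and $F_{(i)}$ consist of the columns of $F$ indexed by column $j$ and by row $i$ of $X'$, respectively. We impose

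$$
(Z_0)_{11}=1,\quad
\begin{bmatrix}Z_0&F^{(j)}\\F^{(j)T}&S_j\end{bmatrix}\succeq0,\quad
\begin{bmatrix}Z_0&F_{(i)}\\F_{(i)}^T&T_i\end{bmatrix}\succeq0,\quad
\sum_j\operatorname{trace}S_j=\sum_i\operatorname{trace}T_i, \tag{4}
$$

and use $\sum_jS_j$ and $\sum_iT_i$ in place of the partial traces of $Y'$. Any feasible $Z$ gives a solution of (4), by taking principal submatrices.

Conversely, suppose that (4) holds. Then the columns of $F$ lie in the range of $Z_0$. Let $G=F^TZ_0^\dagger F$, with partial traces $G_1,G_2$. Summing Schur complements shows that

$$
S:=\sum_jS_j-G_1\succeq0,\qquad T:=\sum_iT_i-G_2\succeq0,\qquad\operatorname{trace}S=\operatorname{trace}T.
$$

Set $Y'=G+(T\otimes S)/\operatorname{trace}S$, or $Y'=G$ if $S=0$. Then $Z\succeq0$, and $Y'$ has the required partial traces. □

For $a=0$, the last step recovers the equivalence in [8, Theorem 3.1] without a constraint qualification. Our main theorem shows that growth of the blocks with $a$ and $b$ is unavoidable.

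**Theorem 3.1.** *For all $A\in\mathcal S^n$ and $B\in\mathcal S^r$,*

$$
\max\Big\{n,\ r,\ \frac{ab}{12000}\Big\}\ \le\ \kappa(A,B)\ \le\ \max\{n,r\}+\min\{ar,bn\}+1.
$$

*The lower bound also holds for the order $k$ of every $(k,M)$-lift of every full-strength relaxation, whatever the value of $M$. In particular, $\kappa(A,B)=\Theta(n+r+ab)$ if $a\ge n/2$ or $b\ge r/2$, and $\kappa(A,B)=\Theta(nr)$ if both inequalities hold.*

#### 3.1.1. Proof of the main theorem

The upper bound follows from Proposition 3.1 and its transposed version. For the lower bound, we first recall how a lift constrains the values of valid inequalities.

Let $\mathcal F(k,M)$ be the set of matrices $S$, of any size, that can be written as

$$
S_{ij}=\sum_{l=1}^MU_{il}\cdot V_{jl},\qquad U_{il},V_{jl}\in\mathcal S^k_+.
$$

A *$K$-test matrix* is a matrix $(\varphi(u)^2)$ whose rows are indexed by finitely many points $u\in(0,1)$, and whose columns are indexed by finitely many real polynomials $\varphi$ of degree less than $K$.

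The three parts of the next lemma are, in essence, due to Gouveia et al. [13], Fawzi et al. [12], and Averkov [3], respectively. We include the short proofs.

**Lemma 3.1.**

(i) *If $\mathcal R$ has a $(k,M)$-lift, the affine functions $\psi_i$ are nonnegative on $\mathcal R$, and $y_j\in\mathcal R$, then $(\psi_i(y_j))\in\mathcal F(k,M+1)$.*

(ii) *The matrices of a given size in $\mathcal F(k,M)$ form a closed set that is invariant under positive scaling.*

(iii) *If $\mathcal F(k,M)$ contains every $K$-test matrix, then $k\ge K$.*

*Proof.* (i) Restrict $w$ to the affine hull of the feasible set, and compress each $\Phi_l$ to its range at a relative interior point of that set. The system is then strictly feasible. By SDP duality, $\psi_i(\pi(w))=\gamma_i+\sum_lU_{il}\cdot\Phi_l(w)$ with $\gamma_i\ge0$ and $U_{il}\succeq0$. Evaluate this identity at preimages of the $y_j$, and use one more block for $\gamma_i$.

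(ii) For each $l$, compress all factors to the range of $\sum_iU_{il}$. Apply dual congruences to the $U_{il}$ and the $V_{jl}$ so that this sum becomes the identity on its range. Then $U_{il}\preceq I$ and $\operatorname{trace}V_{jl}\le\sum_iS_{ij}$, so closedness follows by compactness. Invariance under scaling is clear.

(iii) Suppose that $k<K$. Take a large finite set $D\subset(0,1)$ and the polynomials $\varphi_T(u)=\prod_{v\in T}(u-v)$, for all $T\subseteq D$ with $|T|=k$. Write $\varphi_T(u)^2=\sum_lU_{ul}\cdot V_{Tl}$. For $T\subseteq D$, let $L_l(T)$ be the sum of the ranges of the $U_{ul}$, $u\in T$.

Color each $k$-set $T$ by $(\dim L_l(T))_l$. If $D$ is large enough, Ramsey's theorem gives a $(k+1)$-set $T'$ all of whose $k$-subsets have the same color. Since $\dim L_l(T')\le k$, some $k$-subset $T\subset T'$ satisfies $L_l(T)=L_l(T')$, and hence all of them do.

Fix a $k$-subset $T\subset T'$. Because $\varphi_T$ vanishes on $T$, each $V_{Tl}$ annihilates $L_l(T)=L_l(T')$. Thus $\varphi_T$ vanishes on $T'$, a contradiction. □

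Our aim is to approximate test matrices by values of positive definite forms. We first allow several QAP terms of our own choosing.

**Definition 3.1.** Let $\mathcal M_\nu(n,r)$ be the set of limits of matrices $(q_i(X_j))$, where $X_j\in\mathbb R^{n\times r}$ and the forms

$$
q_i(X)=\ell_{Q_i,P_i}(X)+\sum_{\gamma=1}^\nu\operatorname{trace}A_\gamma XB_\gamma X^T \tag{5}
$$

are positive definite. The symmetric matrices $A_\gamma,B_\gamma$ may vary along the approximating sequence, but they may not depend on $i$.

The following lemma is the key step.

**Lemma 3.2.** *Let $d\ge0$ and $N\ge1$ be integers. Then $\mathcal M_3\big(N(8d+1),\,10d+1\big)$ contains every $N(d+1)^2$-test matrix.*

*Proof.* In Steps 1 and 2, matrices have rows $i=0,\dots,8d$ and columns $j=0,\dots,10d$.

*Step 1: band matrices with polynomial diagonals.* Let $\mathcal P_e$ be the space of real polynomials

$$
f(\tau,z)=\sum_{p=0}^{2d}f_p(\tau)z^p,\qquad\deg f_p\le e.
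$$

For $\epsilon>0$, define the matrix $X_\epsilon(f)$ by

$$
X_\epsilon(f)_{i,i+p}=f_p(\epsilon i),\qquad0\le p\le2d,
$$

with all other entries zero. The map $X_\epsilon$ is injective on $\mathcal P_{3d}$, and the space $\mathcal B_e:=X_\epsilon(\mathcal P_e)$ does not depend on $\epsilon$.

Let $v_e=(j^e)_j$ for $0\le e\le2d$. Let $y_0,\dots,y_{8d}$ be obtained from the vectors $(i^l)_i$, $l=0,\dots,8d$, by Gram–Schmidt orthogonalization. Define the subspace $\mathcal N$ by three conditions:

$$
X_{ij}=0\ \text{ if }i>j;\qquad X_{ij}=0\ \text{ if }-i>2d-j;\qquad y_l^TXv_e=0\ \text{ if }l>e+d. \tag{6}
$$

The first two conditions specify the band. The third says that $(Xv_e)_i$ is a polynomial in $i$ of degree at most $e+d$. We claim that

$$
\mathcal B_d\subseteq\mathcal N\subseteq\mathcal B_{3d}. \tag{7}
$$

The first inclusion follows from $(X_1(f)v_e)_i=\sum_pf_p(i)(i+p)^e$. For the second, let $X\in\mathcal N$ and $0\le e\le2d$. Then

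$$
\sum_{p=0}^{2d}X_{i,i+p}\,p^e=\sum_jX_{ij}(j-i)^e=\sum_{l=0}^e\binom el(-i)^{e-l}(Xv_l)_i
$$

is a polynomial in $i$ of degree at most $e+d\le3d$. Inverting the Vandermonde matrix $(p^e)$ shows that each $X_{i,i+p}$ is a polynomial in $i$ of degree at most $3d$. This proves (7).

*Step 2: the product $XX^T$ approximates $|f|^2$.* Let $f\in\mathcal P_{3d}$ and $X=X_\epsilon(f)$. For $0\le\mu\le2d$, put

$$
g_\mu(\tau):=\sum_{p=0}^{2d-\mu}f_{p+\mu}(\tau)\,f_p(\tau+\epsilon\mu).
$$

This polynomial has degree at most $6d$, and

$$
g_\mu(\epsilon i)=(XX^T)_{i,i+\mu},\qquad i=0,\dots,6d.
$$

By Lagrange interpolation, for each real $\tau$ the number $g_\mu(\tau)$ is a linear function of $XX^T$, with coefficients independent of $f$. Hence, for real $\tau$ and complex $z$ with $|z|=1$, there is a symmetric matrix $Q=Q(\epsilon,\tau,z)$ such that

$$
\operatorname{trace}X^TQX=g_0(\tau)+2\sum_{\mu=1}^{2d}g_\mu(\tau)\operatorname{Re}z^\mu\ \longrightarrow\ |f(\tau,z)|^2\qquad(\epsilon\to0). \tag{8}
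$$

The convergence is convergence of quadratic forms on the fixed space $\mathcal P_{3d}$. Note also that $g_0(\tau)=\sum_pf_p(\tau)^2$ for every $\epsilon$.

*Step 3: the test matrix.* For $\mathbf f=(f^0,\dots,f^{N-1})\in\mathcal P_{3d}^N$, let $X_\epsilon(\mathbf f)$ be the matrix obtained by stacking the $X_\epsilon(f^\alpha)$ vertically. For $u\in(0,1)$, choose $z_u$ with $|z_u|=1$ and $\operatorname{Re}z_u=u^{d+1}$. Define

$$
h_u(\mathbf f):=\Big|\sum_{\alpha=0}^{N-1}u^{\alpha(d+1)^2}f^\alpha(u,z_u)\Big|^2,\qquad
\rho(\mathbf f):=\sum_{\alpha,p}\ \sum_{\tau=0}^{3d}f^\alpha_p(\tau)^2.
$$

On $\mathcal P_{3d}^N$, the form $h_u$ is positive semidefinite and $\rho$ is positive definite. For real $w_\alpha$, the matrix $X_\epsilon(\sum_\alpha w_\alpha f^\alpha)$ equals $(w^T\otimes I)X_\epsilon(\mathbf f)$. Thus, for each $\delta>0$, Step 2 gives symmetric matrices $Q_u(\epsilon)$ with

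$$
\operatorname{trace}X_\epsilon(\mathbf f)^TQ_u(\epsilon)X_\epsilon(\mathbf f)\ \longrightarrow\ h_u(\mathbf f)+\delta\rho(\mathbf f)\qquad(\epsilon\to0). \tag{9}
$$

Write a polynomial of degree less than $N(d+1)^2$ as

$$
\varphi(u)=\sum_{\alpha=0}^{N-1}\sum_{e,l=0}^dc_{\alpha el}\,u^{e+l(d+1)+\alpha(d+1)^2},
$$

and define $\mathbf f_\varphi\in\mathcal P_d^N$ by

$$
f_\varphi^\alpha(\tau,z):=z^d\sum_{e,l=0}^dc_{\alpha el}\,\tau^e\Big(\frac{z+z^{-1}}2\Big)^l.
$$

Then $h_u(\mathbf f_\varphi)=\varphi(u)^2$.

Now fix a test matrix. Choose $\delta$ small, then $\epsilon$ small, and set $Q_u=Q_u(\epsilon)$ and $X_\varphi=X_\epsilon(\mathbf f_\varphi)$. By (7) and (9), the following hold:

* every $X_\varphi$ lies in the stacked space $\mathcal N^N$;
* every form $\operatorname{trace}X^TQ_uX$ is positive definite on $\mathcal N^N$;
* the numbers $\operatorname{trace}X_\varphi^TQ_uX_\varphi$ are as close to $\varphi(u)^2$ as we wish.

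*Step 4: three QAP terms enforce (6).* Each of the three conditions in (6) has the form

$$
\xi_i^TX\zeta_j=0\quad\text{whenever }\sigma_i>\sigma'_j,
$$

for suitable vectors $\xi_i,\zeta_j$ and integers $\sigma_i,\sigma'_j$. For $\Lambda\ge1$, put

$$
A_\Lambda=\sum_i\Lambda^{2\sigma_i}\xi_i\xi_i^T,\qquad B_\Lambda=\sum_j\Lambda^{-2\sigma'_j-1}\zeta_j\zeta_j^T.
$$

Then

$$
\operatorname{trace}A_\Lambda XB_\Lambda X^T=\sum_{i,j}\Lambda^{2(\sigma_i-\sigma'_j)-1}(\xi_i^TX\zeta_j)^2.
$$

The weight is at least $\Lambda$ if $\sigma_i>\sigma'_j$, and at most $1/\Lambda$ otherwise. For stacked matrices, replace $A_\Lambda$ by $I_N\otimes A_\Lambda$. Let $\theta_\Lambda$ be the sum of the three resulting QAP terms.

We have $\theta_\Lambda\ge\Lambda\theta$ for a fixed positive semidefinite form $\theta$ with kernel $\mathcal N^N$. Moreover, $\theta_\Lambda(X)\to0$ as $\Lambda\to\infty$ for each $X\in\mathcal N^N$. By Finsler's lemma, the forms

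$$
q_u(X):=\operatorname{trace}X^TQ_uX+\theta_\Lambda(X)
$$

are positive definite on the whole space for large $\Lambda$, and $q_u(X_\varphi)\to\operatorname{trace}X_\varphi^TQ_uX_\varphi$. This completes the proof. □

Next we replace the three terms by one. Here both halves of the Kronecker sum are used.

**Lemma 3.3.** *For all $n$ and $r$, we have $\mathcal M_3(n,r)\subseteq\mathcal M_1(4n,4r)$.*

*Proof.* Consider finitely many positive definite forms (5) with $\nu=3$. The Cauchy matrix $G=(1/(j+l))_{j,l=1}^3$ is nonsingular. For $\lambda$ large, there are symmetric matrices $L_j,R_l$ with

$$
L_j^2=\lambda I+A_j,\qquad R_l^2=\lambda I-\sum_{\gamma=1}^3(G^{-1})_{l\gamma}B_\gamma.
$$

Since $\|L_jXR_l\|^2=\operatorname{trace}L_j^2XR_l^2X^T$, the form $\sum_{j,l}G_{jl}\|L_jXR_l\|^2$ equals $-\sum_\gamma\operatorname{trace}A_\gamma XB_\gamma X^T$ plus a Kronecker sum. Therefore each of our forms can be written as

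$$
q(X)=\ell_{Q,P}(X)-\sum_{j,l=1}^3\frac{\|L_jXR_l\|^2}{j+l}, \tag{10}
$$

where $Q,P$ depend on $q$ but $L_j,R_l$ do not.

Partition $\hat X\in\mathbb R^{4n\times4r}$ into blocks $X_{jl}$, $0\le j,l\le3$. Let the only nonzero blocks of $\hat A$ and $\hat B$ be

$$
\hat A_{0j}=\hat A_{j0}=\epsilon^{-1}L_j,\qquad\hat B_{0l}=\hat B_{l0}=R_l,\qquad1\le j,l\le3.
$$

Set

$$
\hat Q=\operatorname{Diag}(Q,\epsilon^{-2}I,2\epsilon^{-2}I,3\epsilon^{-2}I),\qquad
\hat P=\operatorname{Diag}(P,\epsilon^{-2}I,2\epsilon^{-2}I,3\epsilon^{-2}I),
$$

and $\hat q(\hat X)=\ell_{\hat Q,\hat P}(\hat X)+\operatorname{trace}\hat A\hat X\hat B\hat X^T$. Block multiplication gives

$$
\operatorname{trace}\hat A\hat X\hat B\hat X^T=\frac2\epsilon\sum_{j,l=1}^3\big[(L_jX_{00}R_l)\cdot X_{jl}+(L_jX_{0l}R_l)\cdot X_{j0}\big].
$$

Substitute $X_{00}=X$, and $X_{jl}=\epsilon Z_{jl}$ for $(j,l)\ne(0,0)$. By (10), as $\epsilon\to0$ the form $\hat q$ converges in these variables to

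$$
q(X)+\sum_{j,l=1}^3(j+l)\Big\|Z_{jl}+\frac{L_jXR_l}{j+l}\Big\|^2+\sum_{j=1}^3j\big(\|Z_{j0}\|^2+\|Z_{0j}\|^2\big).
$$

The limit is positive definite, so $\hat q$ is positive definite for small $\epsilon$. At the point $Z_{jl}=-L_jXR_l/(j+l)$, $Z_{j0}=Z_{0l}=0$, the limit takes the value $q(X)$. Neither this point nor the pair $\hat A,\hat B$ depends on $q$, and the inclusion follows. □

Finally, we replace the term of our choosing by the given one. The compression used here is a special case of the converse to Cauchy interlacing (Fan and Pall [10]).

**Lemma 3.4.** *Let $2n'\le a$ and $2r'\le b$. Let $q'_i$ be finitely many positive definite forms (5) on $\mathbb R^{n'\times r'}$ with $\nu=1$. Then there are matrices $U\in\mathbb R^{n\times n'}$ and $V\in\mathbb R^{r\times r'}$ with orthonormal columns, a number $s>0$, and positive definite forms*

$$
q_i(X)=\ell_{Q_i,P_i}(X)+s\operatorname{trace}AXBX^T \tag{11}
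$$

*such that $q_i(UZV^T)=q'_i(Z)$ for all $Z$ and $i$.*

*Proof.* Let $\operatorname{trace}A'ZB'Z^T$ be the common term of the $q'_i$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $w_1,\dots,w_n$. We have $\lambda_{n'}<\lambda_{n+1-n'}$, since otherwise $a\le2n'-2$. Let $\alpha$ lie strictly between these two numbers.

For $j\le n'$, the planes $\operatorname{span}\{w_j,w_{n+1-j}\}$ are mutually orthogonal and $A$-invariant. On each of them, the Rayleigh quotient of $A$ takes every value near $\alpha$. Choose one unit vector in each plane, with Rayleigh quotients equal to the eigenvalues of $\alpha I+\eta A'$, and rotate by an eigenbasis of $A'$. For every small $\eta>0$, this gives a matrix $U$ with orthonormal columns and $U^TAU=\alpha I+\eta A'$. In the same way we obtain $V^TBV=\beta I+\eta B'$ for some $\beta$.

For $X=UZV^T$, the form $\eta^{-2}\operatorname{trace}AXBX^T$ equals $\operatorname{trace}A'ZB'Z^T$ plus a Kronecker sum in $Z$. Also, $\ell_{Q,P}(Z)=\ell_{UQU^T,VPV^T}(X)$. Hence there are forms (11), with $s=\eta^{-2}$, that satisfy $q_i(UZV^T)=q'_i(Z)$. Add to each of them a large multiple of $\ell_{I-UU^T,\,I-VV^T}$. This form is positive semidefinite with kernel $\{UZV^T\}$, so Finsler's lemma makes the $q_i$ positive definite. □

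We can now complete the proof.

*Proof of Theorem 3.1.* Let $\mathcal R$ be a full-strength relaxation with a $(k,M)$-lift. A positive semidefinite form $q=\ell_{Q,P}+s(B\otimes A)$ defines the linear function $Q\cdot Y_1+P\cdot Y_2+st$. This function is nonnegative on $\mathcal V(A,B)$, hence on $\mathcal R$, and its value at $\omega(X)$ is $q(X)$. By Lemma 3.1(i) and (ii),

$$
\mathcal F(k,M+1)\text{ contains all limits of matrices }(q_i(X_j))\text{ built from such forms.} \tag{12}
$$

First take $q_u(X)=\|(1,u,\dots,u^{n-1})X\|^2$. Let $X_\varphi$ have the coefficient vector of $\varphi$ as its only nonzero column. This gives every $n$-test matrix, so $k\ge n$ by Lemma 3.1(iii). By symmetry, $k\ge r$.

After transposing if necessary, assume that $a\ge b$. If $b<8$, then $ab/12000\le n$ and we are done. Otherwise, let $d\ge0$ be the largest integer with $80d+8\le b$. Let $N$ be the largest integer with $N(64d+8)\le a$, and note that $N\ge1$. Put

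$$
n'=4N(8d+1),\qquad r'=4(10d+1).
$$

By Lemmas 3.2 and 3.3, every $N(d+1)^2$-test matrix lies in $\mathcal M_1(n',r')$. Since $2n'\le a$ and $2r'\le b$, Lemma 3.4 and (12) give $\mathcal M_1(n',r')\subseteq\mathcal F(k,M+1)$. Lemma 3.1(iii) now yields $k\ge N(d+1)^2$.

By the maximality of $d$ and $N$, we have $b<88(d+1)$ and $a<128N(d+1)$. Therefore $ab<11264\,k$. □

**Remark 3.1.** The obstruction needs all three kinds of quadratic terms. Without the QAP term, the result of [8] applies. Without the terms $\operatorname{trace}XPX^T$, we can diagonalize $B$. The quadratic forms then separate over the columns of $X$, and blocks of order $n+1$ suffice. The remaining case is symmetric.

**Remark 3.2.** Theorems 2.1 and 3.1 are compatible because the number of blocks in Theorem 2.1 is not uniform. Suppose that $W^{(\nu)}\to B\otimes A$ and that all the sets $\mathcal V(W^{(\nu)})$ have $(k,M)$-lifts with the same $k$ and $M$. The forms (11) remain positive definite under small perturbations of $B\otimes A$, so the proof above gives $k\ge ab/12000$. For smaller $k$, the number of blocks must therefore tend to infinity as $W\to B\otimes A$.

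#### 3.1.2. Two examples

**Example 3.1 (Norm of a submatrix).** Let $n$ and $r$ be even, and let $A$ and $B$ be coordinate projections of ranks $n/2$ and $r/2$. The QAP term is then the sum of the squares of the entries in one quarter of $X$. Adding this one convex function to $\mathrm{QMP}_2$ raises the optimal block order from $\Theta(n+r)$ to $\Theta(nr)$.

**Example 3.2 (Prescribed partial traces).** Let

$$
T(Y_1,Y_2):=\min\{(B\otimes A)\cdot Y:\ Y\succeq0\text{ has partial traces }Y_1,Y_2\}.
$$

The epigraph of $T$ contains the points $(XX^T,X^TX,\operatorname{trace}AXBX^T)$. The proof of Theorem 3.1 uses only homogeneous forms with $s\ge0$, and their linear functions are nonnegative on this epigraph. Hence every lift of the epigraph has a block of order at least $ab/12000$.

The same holds for the cost matrix $(I_r\otimes A-B\otimes I_n)^2$, which differs from $-2B\otimes A$ by a Kronecker sum. For $A=B$, this is the quadratic quantum transport cost of De Palma and Trevisan [7] for one real observable.

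### 3.2. An extension to the QAP with orthogonality constraints

Theorem 3.1 asks one relaxation to handle arbitrary $Q$ and $P$. We now show that the obstruction remains when all quadratic data and all constraints are fixed. Let $n=r$, and consider

$$
\min\ \operatorname{trace}AXBX^T+2C\cdot X\qquad\text{s.t.}\quad XX^T=X^TX=I_n. \tag{13}
$$

Its VSDR bound is

$$
\mu_V(C):=\min\{t+2C\cdot X:\ (X,I_n,I_n,t)\in\mathcal V(A,B)\}.
$$

For $C=0$, this bound is exact and can be computed from the eigenvalues of $A$ and $B$ (Anstreicher and Wolkowicz [2]). Problem (13) itself is NP-hard even when $C$ has rank one (Chen and Xia [5]).

**Theorem 3.2.** *Let $A,B\in\mathcal S^n$. Suppose that $\mathcal R\subseteq\mathbb R^{n\times n}\times\mathbb R$ contains $(X,\operatorname{trace}AXBX^T)$ for every orthogonal $X$, and that*

$$
\inf\{t+2C\cdot X:\ (X,t)\in\mathcal R\}\ \ge\ \mu_V(C)\qquad\text{for all }C\in\mathbb R^{n\times n}. \tag{14}
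$$

*Then every $(k,M)$-lift of $\mathcal R$ satisfies $k\ge(\min\{a,b\}/160)^2$.*

*Proof.* Let $q$ be a positive definite form (11), with matrix $H$ and bilinear form $q(\cdot,\cdot)$. For an orthogonal matrix $X_0$, define

$$
\psi(X,t):=\operatorname{trace}Q+\operatorname{trace}P+st-2q(X,X_0)+q(X_0).
$$

At a feasible point of VSDR we have $\psi(X,t)=H\cdot(Y-xx^T)+q(X-X_0)\ge0$. Since $s>0$, condition (14) shows that $\psi\ge0$ on $\mathcal R$. For orthogonal $X$ we have $\psi(X,\operatorname{trace}AXBX^T)=q(X-X_0)$.

Apply Lemma 3.1(i) at the points $X_0\exp(\sigma\Omega_j)$, where the $\Omega_j$ are skew-symmetric. Divide by $\sigma^2$ and let $\sigma\to0$. By Lemma 3.1(ii),

$$
\big(q_i(X_0\Omega_j)\big)\in\mathcal F(k,M+1) \tag{15}
$$

for all positive definite forms $q_i$ of type (11) and all skew-symmetric $\Omega_j$.

We claim that $\mathcal M_1(n',r')\subseteq\mathcal F(k,M+1)$ whenever $2(n'+r')\le\min\{a,b\}$. Take finitely many points $Z_j\in\mathbb R^{n'\times r'}$ and positive definite forms

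$$
q'_i(Z)=\ell_{Q_i,P_i}(Z)+\operatorname{trace}A'ZB'Z^T.
$$

For $\lambda$ large, all the matrices

$$
\tilde Q_i=Q_i+\lambda A'+\tfrac12\lambda^2I,\qquad\tilde P_i=P_i-\lambda B'+\tfrac12\lambda^2I
$$

are positive semidefinite. Partition a square matrix $\hat Z$ of order $n'+r'$ with row sizes $(n',r')$ and column sizes $(r',n')$. Let $\hat q_i$ be the form (5) with Kronecker sum data $\operatorname{Diag}(\tilde Q_i,0)$ and $\operatorname{Diag}(\tilde P_i,0)$, and with one QAP term given by $\operatorname{Diag}(A'+\lambda I,0)$ and $\operatorname{Diag}(B'-\lambda I,0)$. Expanding gives

$$
\hat q_i(\hat Z)=q'_i(\hat Z_{11})+\operatorname{trace}\hat Z_{12}^T\tilde Q_i\hat Z_{12}+\operatorname{trace}\hat Z_{21}\tilde P_i\hat Z_{21}^T\ \ge0.
$$

Set

$$
\Delta_j=\begin{bmatrix}Z_j&0\\0&-Z_j^T\end{bmatrix},\qquad J=\begin{bmatrix}0&I_{n'}\\I_{r'}&0\end{bmatrix}.
$$

Then $\hat q_i(\Delta_j)=q'_i(Z_j)$, and $J^T\Delta_j$ is skew-symmetric.

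For $\delta>0$, apply Lemma 3.4 to the positive definite forms $\hat q_i+\delta\|\cdot\|^2$, obtaining $U$, $V$, and $q_i$. Both $V$ and $UJ$ have orthonormal columns, so there is an orthogonal $X_0$ with $X_0V=UJ$. The matrices

$$
\Omega_j:=X_0^TU\Delta_jV^T=VJ^T\Delta_jV^T
$$

are skew-symmetric, and

$$
q_i(X_0\Omega_j)=q'_i(Z_j)+\delta\|\Delta_j\|^2.
$$

Letting $\delta\to0$ in (15) proves the claim.

If $\min\{a,b\}<16$, the theorem is trivial. Otherwise, let $d\ge0$ be the largest integer with $144d+16\le\min\{a,b\}$, and apply the claim with $n'=4(8d+1)$ and $r'=4(10d+1)$. Lemmas 3.2 and 3.3 with $N=1$, followed by Lemma 3.1(iii), give $k\ge(d+1)^2$. Finally, $\min\{a,b\}<160(d+1)$. □

**Remark 3.3.** Let $A$ and $B$ have simple eigenvalues. By Theorem 3.2, every relaxation of (13) whose feasible set is independent of $C$, and whose blocks have order less than $((n-1)/160)^2$, is strictly weaker than VSDR for some $C$. If $B\otimes A$ is replaced by a generic matrix $W$, then Theorem 2.1 reproduces the VSDR bound for all $C$ with blocks of order at most $3n+2$.

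## 4. Conclusion

The equivalence of vector and matrix lifting does not extend to the QAP objective. When no eigenvalue of $A$ or $B$ has multiplicity more than half the order, the block order of vector lifting is optimal up to a constant factor, even among relaxations designed for that pair. For $n=r$, this remains true for the orthogonally constrained problem with a varying linear term. On the other hand, small blocks suffice when one of the two matrices is a low-rank perturbation of a multiple of the identity, and also when the added terms are generic.

The results have several limitations.

* The lower bounds concern exact comparison of bounds. Their proofs use data of unbounded size, and the constants are not optimized. They do not exclude small relaxations that approximate VSDR to a fixed accuracy.
* Theorem 3.2 concerns relaxations that are valid for all orthogonal matrices. It does not cover relaxations that use the $0/1$ structure of permutations, such as the gangster relaxation of Zhao et al. [19]. We do not know the optimal block order of that relaxation.
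* When $a=o(n)$ and $b=o(r)$, the two sides of Theorem 3.1 can differ by more than a constant factor.
* Theorem 2.1 is an existence result. It would be useful to bound its number of blocks in terms of a condition number of $\mathbf W$.

## References

[1] Alizadeh, F., J.-P. A. Haeberly, M. L. Overton. 1997. Complementarity and nondegeneracy in semidefinite programming. *Math. Programming* **77** 111–128.

[2] Anstreicher, K. M., H. Wolkowicz. 2000. On Lagrangian relaxation of quadratic matrix constraints. *SIAM J. Matrix Anal. Appl.* **22**(1) 41–55.

[3] Averkov, G. 2019. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.* **3**(1) 128–151.

[4] Beck, A. 2007. Quadratic matrix programming. *SIAM J. Optim.* **17**(4) 1224–1238.

[5] Chen, Y., Y. Xia. 2026. A rank-one linear term makes orthogonal trace minimization NP-hard. arXiv:2612.06647.

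[6] Cory-Wright, R., J. Pauphilet. 2026. Compact lifted relaxations for low-rank optimization. arXiv:2603.20228.

[7] De Palma, G., D. Trevisan. 2021. Quantum optimal transport with quantum channels. *Ann. Henri Poincaré* **22** 3199–3234.

[8] Ding, Y., D. Ge, H. Wolkowicz. 2011. On equivalence of semidefinite relaxations for quadratic matrix programming. *Math. Oper. Res.* **36**(1) 88–104.

[9] Ding, Y., H. Wolkowicz. 2009. A low-dimensional semidefinite relaxation for the quadratic assignment problem. *Math. Oper. Res.* **34**(4) 1008–1022.

[10] Fan, K., G. Pall. 1957. Imbedding conditions for Hermitian and normal matrices. *Canad. J. Math.* **9** 298–304.

[11] Fawzi, H. 2019. On representing the positive semidefinite cone using the second-order cone. *Math. Programming* **175** 109–118.

[12] Fawzi, H., J. Gouveia, P. A. Parrilo, R. Z. Robinson, R. R. Thomas. 2015. Positive semidefinite rank. *Math. Programming* **153** 133–177.

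[13] Gouveia, J., P. A. Parrilo, R. R. Thomas. 2013. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* **38**(2) 248–264.

[14] Kempe, J., A. Kitaev, O. Regev. 2006. The complexity of the local Hamiltonian problem. *SIAM J. Comput.* **35**(5) 1070–1097.

[15] Mittelmann, H. D., J. Peng. 2010. Estimating bounds for quadratic assignment problems associated with Hamming and Manhattan distance matrices based on semidefinite programming. *SIAM J. Optim.* **20**(6) 3408–3426.

[16] Saunderson, J. 2020. Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.* **30**(1) 1033–1047.

[17] Scheiderer, C. 2025. Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121.

[18] Strassen, V. 1987. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.* **375/376** 406–443.

[19] Zhao, Q., S. E. Karisch, F. Rendl, H. Wolkowicz. 1998. Semidefinite programming relaxations for the quadratic assignment problem. *J. Combin. Optim.* **2**(1) 71–109.
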